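# Statistical Inference in Latent Convex Objectives without Uniform Convergence: A Sharp Integral Test for Stream Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Chauhan, Vlatakis-Gkaragkounis and Jordan gave a central limit theorem for an averaged gradient estimator on latent convex objectives with polynomially $\phi$-mixing data. We replace mixing by a first-moment bound on the sample gradient at each *fixed* parameter, with a modulus $\Phi$. If $\int_1^\infty\Phi(u)u^{-2}du<\infty$, a one-pass estimator using two gradients per observation has the classical linear expansion, and it adapts to an unknown rate. If the integral diverges, no estimator is $\sqrt n$-consistent throughout the class, even offline. Sample losses may be non-convex and sample gradients discontinuous. In particular, asymptotic normality with the full-sample covariance holds under second moments and logarithmic $\rho$-mixing. It also holds on streams where exact empirical risk minimization loses a power of $n$.

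## 1. Introduction

Models are now routinely fitted to data that arrive in sequence and cannot be stored. For independent observations and a strongly convex risk, averaged stochastic gradient descent is asymptotically as accurate as a full-sample fit [1]. In practice, observations are correlated, and convexity is often visible only after a change of variables.

Chauhan, Vlatakis-Gkaragkounis and Jordan [2] address both difficulties with their estimator SHADE. Mixing has two roles in their analysis. It gives a central limit theorem for the gradient at the true parameter, and it decouples each iterate from the data it meets next. Only the first role is visible in the conclusion. This suggests a question:

*If a stream is only known to average well at each fixed parameter, when can we still estimate the parameter with the usual normal limit?*

The closest earlier result is that of Liu, Chen and Shang [3]. Its 2026 version attains the full-sample covariance for possibly non-smooth losses with strongly convex risk, under fast polynomial $\phi$-mixing. Other work treats Markov streams [4], continuously differentiable moment functions with a consistent start [5], and scalar quantiles under finite memory [6]. Offline theory for non-smooth, non-convex losses usually rests on uniform control of the gradient process [7]. Standard ways of verifying this under strong mixing need moments and mixing rates that grow with the dimension [8].

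**Our Results & Techniques.** We answer the question with an integral test. When the integral converges, our estimator LADDER (Lattice-Anchored Dyadic Descent EstimatoR) is strongly consistent (Theorem 2) and asymptotically linear (Theorem 3), and it supports confidence intervals (Theorem 4). When it diverges, every estimator fails (Theorem 5). The table compares the special case of mixing streams, with $\Sigma$ the full-sample sandwich covariance.

| | Dependence | Gradient moments | Limit covariance |
|---|---|---|---|
| SHADE [2], batch size $t^s$ | $\phi(t)=t^{-\beta}$, $\beta>2$, tied to the tuning | $p>2$ | $\Sigma/(1-s^2)$ |
| [3], recommended tuning | $\phi(t)=O(t^{-\beta})$, $\beta>16p/(p-2)$ | even $p\ge4$ | $\Sigma$ |
| Corollary 6(i) | $\sum_i\rho(2^i)<\infty$, e.g. $\phi(t)=O((\log t)^{-2-\delta})$ | $p=2$ | $\Sigma$ |

Several ingredients are known. Rounding before a Newton step is Le Cam's device [9, §5.7]. The rule for comparing scales is Lepski's [10]. We also use growing epochs [11, 12], random selection of levels [13], and expanding truncations [14].

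Le Cam's argument needs a pilot that already converges at the right, known rate. Our contribution is to remove that requirement by rounding at all scales at once, and to determine exactly when this is possible.

## 2. Problem setup and preliminaries

We observe a strictly stationary sequence $(\omega_t)_{t\ge1}$ and estimate the minimizer $\theta^*$ of $\ell(\theta)=\mathbb E L(\theta;\omega_1)$ over $\mathbb R^d$. We have access to a jointly measurable (sub)gradient $g_t(\theta)=g(\theta;\omega_t)$ with $\mathbb E g_t(\theta)=h(\theta):=\nabla\ell(\theta)$.

**Definition 1 (Latent convex function).** *We call $\ell=f\circ\chi$ latent convex if:*

1. *$\chi:\mathbb R^d\to\mathbb R^d$ is $C^1$, and the singular values of its Jacobian $\mathbf J$ are bounded away from zero;*
2. *$f$ is convex and $C^1$, with a positive definite Hessian at a minimizer $x^*$.*

**Assumptions (Loss function).**

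- **(L1)** $\ell$ is $C^1$ with bounded sublevel sets, and $\theta^*$ is its only critical point. The map $h$ is differentiable at $\theta^*$ with invertible derivative $H$.
- **(L2)** $M_\delta(\omega):=\sup_{|\theta-\theta^*|\le\delta}|g(\theta;\omega)-g(\theta^*;\omega)|$ is measurable and square integrable for every $\delta$, and $M_\delta\to0$ almost surely as $\delta\downarrow0$.

Every latent convex function satisfies (L1), by Lemma A.1. Compared with [2], (L2) weakens the moment condition and adds almost sure continuity of the gradient at the single point $\theta^*$. That continuity holds for $C^1$ losses and for quantile losses with continuously distributed responses.

**Notation.** Constants $c,C>0$ may change from line to line. We write
$$\bar g_n(\theta)=\frac1n\sum_{t\le n}g_t(\theta),\qquad S_n=\sum_{t\le n}g_t(\theta^*),\qquad D_n(\theta)=\bar g_n(\theta)-\bar g_n(\theta^*)-h(\theta).$$

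## 3. Estimation in latent objectives

The benchmark is the expansion $\hat\theta_n-\theta^*\approx-H^{-1}S_n/n$ of the full-sample M-estimator in regular problems. SHADE averages the preconditioned iterates of [15] with equal weights over batches of size $B_t=\lceil t^s\rceil$. Its linearization [2, Lemma C.3] therefore inflates the benchmark covariance by $T^{-2}\sum_{t\le T}B_t\sum_{t\le T}B_t^{-1}\to(1-s^2)^{-1}$.

Without mixing, a more serious problem appears: a bound at each fixed $\theta$ says nothing about the gradient at a data-dependent point. Rounding that point helps if the mesh is at least comparable to its distance from $\theta^*$, since only boundedly many lattice points are then possible. That distance is unknown, so we try every dyadic mesh.

Fix a nonincreasing sequence $b_k\in\{1,\frac12,\frac14,\dots\}$ with
$$b_k\to0,\qquad b_{k+1}\ge b_k/2,\qquad \inf_k k^{1/(2d+4)}b_k>0.$$
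For $k\ge1$ put $N_k=2^k$, $J_k=\lceil k/2\rceil$ and $j_k=\min\{J_k,\log_2b_k^{-2}\}$. Thus $2^{-j_k}=b_k^2$ for large $k$, and $\sum_k b_k^3=\infty$. Epoch $k$ consists of the times $N_k<n\le N_{k+1}$.

**Algorithm (LADDER).** Start with centre $y_1=0$ and radius $R=1$. In epoch $k$, write $N=N_k$ and $J=J_k$.

1. *Query points.* For $j_k\le j\le J$, the anchor $a_j$ is $y_k$ rounded to the nearest point of $2^{-j}\mathbb Z^d$. The probes are $a_{j_k}+b_k\mathbf e_i$ for $i\le d$. Give $a_j$ weight $p(a_j)=2^{j-J-1}$ for $j<J$, and give each probe weight $1/(2d)$. Coinciding points keep separate labels.

2. *Gradient sums.* At time $t$, independently draw a label $U_t$, equal to $z$ with probability $p(z)$ and empty with the remaining probability. Maintain $G_n(a_J)=\sum_{N<t\le n}g_t(a_J)$ and, for the other query points,
$$G_n(z)=G_n(a_J)+\frac1{p(z)}\sum_{N<t\le n}\mathbf 1\{U_t=z\}\big(g_t(z)-g_t(a_J)\big).$$

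3. *Curvature.* At time $2N$ put $\hat h_k=G_{2N}/N$. Let $\hat H_k$ have columns $[\hat h_k(a_{j_k}+b_k\mathbf e_i)-\hat h_k(a_{j_k})]/b_k$. Let $A_n$ be the pseudo-inverse of the latest such matrix computed at or before time $n$, initially the identity.

4. *Selection.* Put $Y_{j,n}=(n-N)a_j-A_nG_n(a_j)$. Let $\hat\jmath$ be the largest $j\in[j_k,J]$ such that $|Y_{i,n}-Y_{i-1,n}|\le N2^{-i}$ for all $j_k<i\le j$. Put $Y_n=Y_{\hat\jmath,n}$ and report
$$\hat\theta_n=\frac1n\Big(\sum_{l<k}Y_{N_{l+1}}+Y_n\Big).\tag{LADDER}$$

5. *New centre.* If $|\hat h_k(a_{j_k})|>b_k$, propose the gradient step $y'=y_k-b_k\hat h_k(a_{j_k})$. Otherwise propose the Newton step $y'=Y_{2N}/N$. If $|y'|\le R$, set $y_{k+1}=y'$. If not, reset $y_{k+1}=0$ and double $R$.

Each observation costs at most two gradient evaluations and is then discarded. The method stores $O(d^2+d\log n)$ numbers and inverts one matrix per epoch. Step 4 is needed only at the end of an epoch or when an estimate is requested. The method uses neither $\chi$ nor any constant of the loss or the stream.

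## 4. Main results

**4.1 Correlated Data Streams.** A *modulus* is a function $\Phi$ on $[1,\infty)$ such that $\Phi(1)=1$, $\Phi(u)/\sqrt u$ is nondecreasing, and $\psi(u):=\Phi(u)/u$ is nonincreasing. A *rate* is a regularly varying sequence $r_n\ge n^{-1/2}$ with index in $[-\frac12,0)$.

**Assumption (S).** *For some rate and modulus, $\mathbb E|S_n|=O(nr_n)$, and for every compact $K$,*
$$\sup_{\theta\in K}\frac{\mathbb E|D_n(\theta)|}{r_n\,\Phi(1+|\theta-\theta^*|/r_n)}\longrightarrow0 .$$

The supremum is outside the expectation, so (S) is checked one parameter at a time, for example by a variance calculation. For $\Phi(u)=u$ and $r_n=n^{-1/2}$, it is the pointwise analogue of Huber's uniform condition [7]. The decisive property is
$$\int_1^\infty\frac{\Phi(u)}{u^2}\,du<\infty.\tag{IT}$$
This holds if $\Phi(u)\asymp u/(\log u)^{1+\delta}$ at infinity with $\delta>0$, and fails if $\Phi(u)\asymp u/\log u$.

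**4.2 Asymptotic Behavior.** In Theorems 2–4 we assume (L1), (L2), (S) and (IT).

**Theorem 2 (Consistency).** *$\hat\theta_n\to\theta^*$ almost surely.*

**Theorem 3 (Asymptotic linearity and normality of LADDER).**
$$\hat\theta_n-\theta^*=-H^{-1}\frac{S_n}{n}+o_P(r_n).\tag{1}$$
*In particular, let $r_n=n^{-1/2}$ and $\Sigma=H^{-1}VH^{-1}$. Then $\sqrt n(\hat\theta_n-\theta^*)\Rightarrow\mathcal N(0,\Sigma)$ if and only if $S_n/\sqrt n\Rightarrow\mathcal N(0,V)$.*

Inference needs no additional trajectories. Put $Z_k=\sqrt{N_k}(\hat\theta_{N_k}-\hat\theta_{N_{k-1}})$ and $\kappa=\lfloor\log_2n\rfloor$.

**Theorem 4 (Resampling and confidence intervals).** *Let $r_n=n^{-1/2}$. Suppose the finite-dimensional laws of $(S_{\lfloor nu\rfloor}/\sqrt n)_{u\ge0}$ converge to those of a Brownian motion with covariance $V$. Then the empirical law of $Z_3,\dots,Z_\kappa$ converges weakly in probability to $\mathcal N(0,\Sigma)$. Moreover, for fixed $B\ge1$ and $v$ with $v^T\Sigma v>0$,*
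$$\frac{\sqrt n\,v^T(\hat\theta_n-\theta^*)}{\big(B^{-1}\sum_{i=0}^{B-1}(v^TZ_{\kappa-i})^2\big)^{1/2}}\Rightarrow t_B .$$

The two constructions follow the ideas of logarithmic averaging [16] and group $t$-statistics [17].

**Theorem 5 (The integral test is necessary).** *Let $\Phi$ be any modulus violating (IT). There are a loss on $\mathbb R$ with 2-Lipschitz sample gradients and a family of stationary ergodic streams with the following properties.*

- *Each stream has a smooth, strongly convex risk and satisfies (L1), (L2) and (S) with modulus $\Phi$ and $r_n=n^{-1/2}$. Also $S_n/\sqrt n\sim\mathcal N(0,1)$.*
- *For every sequence of estimators $\tilde\theta_n$, possibly randomized and offline, $\sqrt n(\tilde\theta_n-\theta^*)$ fails to be tight on some stream in the family.*

## 5. Examples

**Mixing and long memory.** Let $\alpha(t)$ and $\rho(t)$ be the strong mixing and maximal correlation coefficients of the stream. They satisfy $4\alpha\le\rho\le2\sqrt\phi$ [18]. Write $Q_X$ for the upper quantile function of $|X|$.

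**Corollary 6.** *Assume (L1), (L2) and $g_1(\theta^*)\in L^2$. Suppose that either*

*(i) $\sum_i\rho(2^i)<\infty$; or*

*(ii) $\sum_t\int_0^{\alpha(t)}Q_X(u)^2du<\infty$ for $X=|g_1(\theta^*)|+M_\delta(\omega_1)$ and every $\delta$.*

*Then $V=\lim\operatorname{Cov}(S_n)/n$ exists, $\sqrt n(\hat\theta_n-\theta^*)\Rightarrow\mathcal N(0,\Sigma)$, and Theorem 4 applies. Without (i) or (ii), the following hold.*

*(iii) Let $\rho(t)\to0$ at any speed and $g_1(\theta^*)\in L^p$ for some $p>2$. Suppose $\|g_1(\theta)-g_1(\theta^*)\|_2=O(|\theta-\theta^*|^\gamma)$ on compact sets for some $\gamma>0$, and $V_n=\operatorname{Cov}(S_n)$ satisfies $\lambda_{\min}(V_n)\ge c(n+\operatorname{tr}V_n)$ for large $n$. Then $nV_n^{-1/2}H(\hat\theta_n-\theta^*)\Rightarrow\mathcal N(0,I)$.*

*(iv) Suppose the maximal correlation of the pair $(\omega_1,\omega_{1+t})$ is $O(t^{-\beta})$, with $0<\beta\ne1$. Then (1) holds with $r_n=n^{-\min(\beta,1)/2}$.*

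Conditions (i) and (ii) are the classical conditions for the central limit theorem of a sample mean [19, 20]. Part (iv) covers long-memory Gaussian streams and streams that are merely pairwise independent.

**Latent quantile regression.** For $\omega=(w,y)$ take
$$g(\theta;\omega)=\mathbf J(\theta)^Tw\,\big(\mathbf 1\{y\le w^T\chi(\theta)\}-\tau\big).$$
Suppose $\mathbb E|w|^2<\infty$, the conditional density $q(\cdot\mid w)$ of $y$ is continuous and uniformly bounded, and $\mathbb E[ww^Tq(w^Tx^*\mid w)]\succ0$. Then (L1) and (L2) hold for every $\chi$ in Definition 1.

**A stream on which empirical risk minimization fails.** Theorem 3 cannot be obtained by showing that LADDER tracks the empirical minimizer.

**Proposition 7.** *Let $d\ge3$ and $1/d<a<1/2$. There are a $C^1$ loss and a stationary ergodic stream, with quadratic risk, such that $\sqrt n(\hat\theta_n-\theta^*)\Rightarrow\mathcal N(0,I)$ while*
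$$\limsup_n\mathbb P\big(\text{every empirical risk minimizer is farther than }n^{-a}\text{ from }\theta^*\big)\ge\frac1{2e}.$$

## 6. Conclusion

Pointwise moment bounds suffice for $\sqrt n$-consistent estimation exactly when their modulus passes (IT). In that case one pass already gives the full linear expansion. The result concerns a new estimator and does not extend the guarantees of SHADE itself. It is a first-order statement in fixed dimension. Because $b_k$ decreases slowly, the proof gives no useful finite-sample bound, and we report no experiments.

## References

[1] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.

[2] R. Chauhan, E.-V. Vlatakis-Gkaragkounis and M. I. Jordan. Statistical inference in latent convex objectives with stream data.

[3] R. Liu, X. Chen and Z. Shang. Statistical inference with stochastic gradient methods under $\phi$-mixing data. arXiv:2302.12717, version of March 2026.

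[4] X. Li, J. Liang and Z. Zhang. Online statistical inference for nonlinear stochastic approximation with Markovian data. Preprint, 2023.

[5] M. F. Leung, Z. Shen, K. W. Chan and X. Shao. Online generalized method of moments for time series. arXiv:2502.00751.

[6] X. Li, Q. Lei and W. B. Wu. Directional bias in quantile SGD and score-inversion inference under dependence. arXiv:2611.28367.

[7] P. J. Huber. The behavior of maximum likelihood estimates under nonstandard conditions. *Proc. Fifth Berkeley Symp.*, 1967.

[8] D. W. K. Andrews and D. Pollard. An introduction to functional central limit theorems for dependent stochastic processes. *Int. Stat. Rev.* 62, 1994.

[9] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[10] O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1990.

[11] R. Frostig, R. Ge, S. Kakade and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

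[12] X. Chen, W. Liu and Y. Zhang. Quantile regression under memory constraint. *Ann. Statist.* 47, 2019.

[13] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 2015.

[14] H.-F. Chen. *Stochastic Approximation and Its Applications*. Kluwer, 2002.

[15] I. Sakos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos and G. Piliouras. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. *NeurIPS*, 2023.

[16] G. A. Brosamler. An almost everywhere central limit theorem. *Math. Proc. Cambridge Philos. Soc.* 104, 1988.

[17] R. Ibragimov and U. K. Müller. $t$-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28, 2010.

[18] R. C. Bradley. Basic properties of strong mixing conditions. *Probab. Surv.* 2, 2005.

[19] I. A. Ibragimov. A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.* 20, 1975.

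[20] P. Doukhan, P. Massart and E. Rio. The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30, 1994.

[21] E. Rio. Covariance inequalities for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 29, 1993.

[22] U. Krengel. *Ergodic Theorems*. De Gruyter, 1985.

## Appendix A. Background

### A.1. The landscape

**Lemma A.1.** *A latent convex function satisfies (L1) with $H=\mathbf J(\theta^*)^T\nabla^2f(x^*)\mathbf J(\theta^*)$. Under (L1), the following hold on each compact $K$:*

*(a) $c|\theta-\theta^*|\le|h(\theta)|\le C|\theta-\theta^*|$;*

*(b) if $\theta_k\in K\setminus\{\theta^*\}$ and $|\theta_k'-\theta_k|=o(|\theta_k-\theta^*|)$, then $h(\theta_k')=h(\theta_k)+o(|h(\theta_k)|)$.*

**Proof.** By Hadamard's global inverse theorem, a $C^1$ map of $\mathbb R^d$ with uniformly bounded inverse Jacobian is a diffeomorphism. The convex function $f$ has a unique minimizer, hence bounded sublevel sets and no other critical point. These properties pass to $\ell$. Expanding $h=\mathbf J^T\nabla f(\chi)$ at $\theta^*$, with $\nabla f(x^*)=0$, gives $H$.

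For (a) and (b), argue along convergent subsequences. If the limit is $\theta^*$, use $h(\theta)=H(\theta-\theta^*)+o(|\theta-\theta^*|)$. At any other limit, $h$ is continuous and nonzero. ∎

### A.2. Notation

Put $\Delta_k=|y_k-\theta^*|$ and $\bar r_k=r_{N_k}$. By regular variation, $\bar r_k$ decays geometrically, $r_n\asymp\bar r_k$ for $N_k\le n\le N_{k+1}$, and
$$\bar r_l\le C2^{3(k-l)/5}\bar r_k\quad(l\le k),\qquad\text{hence}\qquad\sum_{l\le k}N_l\bar r_l\le CN_k\bar r_k.\tag{A.1}$$
A modulus is nondecreasing, with $\Phi(\lambda u)\le\lambda\Phi(u)$ for $\lambda\ge1$ and $\psi(u)\ge u^{-1/2}$. Since $\psi$ is nonincreasing, (IT) is equivalent to $\sum_i\psi(2^{ci})<\infty$ for any fixed $c>0$. It also implies $\psi(u)\le C/\log u$.

For $n$ in epoch $k$, summing the tests in step 4 gives
$$|Y_n-Y_{j,n}|\le N_k2^{-j}\qquad(j_k\le j\le\hat\jmath).\tag{A.2}$$
Define the sampling error $\zeta_n(z)=G_n(z)-\sum_{N_k<t\le n}g_t(z)$. It vanishes at the finest anchor.

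### A.3. Moment inequalities

**Lemma A.2.** *If $\bar X_n$ are the averages of a stationary integrable vector sequence, then for $m\ge1$ and $\lambda>0$,*
$$\mathbb P\Big(\sup_{i\ge1}|\bar X_{im}|>\lambda\Big)\le\mathbb E|\bar X_m|/\lambda.$$

**Proof.** The maximal ergodic inequality [22, Ch. 1] gives $\mathbb P(\sup_i i^{-1}\sum_{s\le i}\xi_s>\lambda)\le\mathbb E\xi_1/\lambda$ for stationary $\xi_s\ge0$. Let $\xi_s$ be the norm of the average over the $s$th block of length $m$. ∎

**Lemma A.3.** *Let $z$ be a weighted query point of epoch $k$. Let $\mathcal E$ be an event determined by $y_k$, on which $z$ and $a_{J_k}$ lie within $\delta$ of $\theta^*$. Then*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\max_{N_k<n\le N_{k+1}}|\zeta_n(z)|^2\Big]\le16N_k\,\mathbb EM_\delta^2/p(z).$$

**Proof.** Condition on the entire stream and the labels of earlier epochs. Then $\zeta_n(z)$ is a sum of the independent centred terms
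$$\big(\mathbf 1\{U_t=z\}/p(z)-1\big)\big(g_t(z)-g_t(a_{J_k})\big).$$
On $\mathcal E$, their second moments are at most $4M_\delta(\omega_t)^2/p(z)$. Apply Doob's inequality and take expectations. ∎

## Appendix B. Proofs of asymptotic consistency

We prove Theorem 2, that $\hat\theta_n\to\theta^*$ almost surely, in three steps.

1. Lemma B.1 shows that the gradient estimates on the coarsest lattice are eventually accurate.
2. Lemma B.2 shows that the algorithm eventually takes only Newton steps.
3. The ergodic theorem handles times inside an epoch.

### B.1. Bounds on the coarsest lattice

**Lemma B.1.** *Almost surely, the following holds for every integer $R_0$ and all large $k$ with $|y_k|\le R_0$. If $z$ is $a_{j_k}$ or a probe, then $\max_n|\zeta_n(z)|\le N_kb_k^3$ and $|\hat h_k(z)-h(z)|\le4b_k^3$.*

**Proof.** For large $k$, such a point $z$ lies in $b_k^2\mathbb Z^d\cap K$, where the compact set $K$ depends only on $R_0$ and $d$. By (S) and $\psi(u)\le C/\log u$,
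$$\sup_{\theta\in K}\mathbb E|\bar g_{N_k}(\theta)-h(\theta)|\le C\bar r_k+C\psi(1+C/\bar r_k)\le C/k.$$

Let $k(i)$ be the first $k$ with $b_k=2^{-i}$. It exists for large $i$, and $k(i)\ge c2^{(2d+4)i}$. The set $4^{-i}\mathbb Z^d\cap K$ has at most $C4^{di}$ points. By Lemma A.2, the probability that $|\bar g_{N_l}-h|>8^{-i}$ at one of them for some $l\ge k(i)$ is at most
$$C4^{di}8^i/k(i)\le C2^{-i}.$$
The average gradient over epoch $k$ is $2\bar g_{N_{k+1}}-\bar g_{N_k}$. By Borel–Cantelli, its error at $z$ is eventually at most $3b_k^3$.

Next, $p(z)\ge cN_k^{-1/2}$. Lemma A.3 bounds the probability that $|y_k|\le R_0$ and $\max_n|\zeta_n(z)|>N_kb_k^3$ by $CN_k^{-1/2}b_k^{-6}$. This is summable. ∎

### B.2. Consistency preliminaries and proof

**Lemma B.2.** *Almost surely, all late epochs end in a Newton step without reset, $A_n\to H^{-1}$, and $\Delta_k\le5b_k^2$ for large $k$.*

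**Proof.** Fix an outcome on which Lemma B.1 holds. Consider $k\to\infty$ with $y_k$ in a bounded set, and write $a=a_{j_k}$ and $\hat h=\hat h_k(a)$. Then $|a-y_k|\le\sqrt d\,b_k^2$ and $\hat h=h(a)+O(b_k^3)$.

*Gradient steps.* If $|\hat h|>b_k$, Lemma A.1(a) gives $|a-\theta^*|\ge cb_k$ and $|\hat h|\asymp|a-\theta^*|$. Every point of the segment from $y_k$ to $y'$ is therefore within $O(b_k)|a-\theta^*|$ of $a$. By Lemma A.1(b), $h=\hat h+o(|\hat h|)$ uniformly on this segment. For large $k$,
$$\ell(y')\le\ell(y_k)-\tfrac12b_k|\hat h|^2\le\ell(y_k)-\tfrac12b_k^3.\tag{B.1}$$

*Newton steps.* If $|\hat h|\le b_k$, then $a$, $y_k$ and the probes are within $O(b_k)$ of $\theta^*$. Differentiability at $\theta^*$ and Lemma B.1 give $\hat H_k=H+o(1)$. By (A.2),
$$|y'-\theta^*|\le|a-\hat H_k^{-1}\hat h-\theta^*|+b_k^2\le o(1)\Delta_k+(1+o(1))b_k^2=o(b_k).\tag{B.2}$$

*Resets.* The compact set $K_0=\{\ell\le\ell(0)+1\}$ contains $0$ and a neighbourhood of $\theta^*$. By (B.1) and (B.2), $y_k\in K_0$ implies $y'\in K_0$ for large $k$. If there were infinitely many resets, a sufficiently late one would leave the centre at $0$ with $R>\sup_{K_0}|y|$. No further reset could then occur, a contradiction. So the resets stop and $(y_k)$ is bounded.

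Since $\sum b_k^3=\infty$, (B.1) forces infinitely many Newton steps. After a late Newton step, (B.2) gives $\Delta_{k+1}=o(b_{k+1})$. The next coarse gradient estimate is then $o(b_{k+1})$, so the next step is also a Newton step.

Thus $\hat H_k\to H$, and (B.2) holds for all large $k$. Dividing it by $b_{k+1}^2\ge b_k^2/4$ gives $\limsup_k\Delta_k/b_k^2\le4$. ∎

**Proof of Theorem 2.** Fix $\delta>0$. For $n$ in a late epoch $k$, with $N=N_k$, Lemmas B.1 and B.2 and (A.2) give
$$|Y_n-(n-N)\theta^*|\le CNb_k^2+C|S_n-S_N|+C\sum_{t\le2N}M_\delta(\omega_t).$$
By the ergodic theorem, $S_n/n$ converges almost surely, and its limit is zero by (S). The averages of $M_\delta$ converge to its conditional expectation given the invariant $\sigma$-field. By (L2), this decreases to zero as $\delta\downarrow0$ along a sequence. Hence the left side is $o(N_k)$, uniformly over the epoch. Summing over epochs gives $n(\hat\theta_n-\theta^*)=o(n)$. ∎

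## Appendix C. Proofs of asymptotic normality

We now prove the expansion $\hat\theta_n-\theta^*=-H^{-1}S_n/n+o_P(r_n)$ of Theorem 3.

1. Lemma C.1 bounds the error of one epoch using boundedly many deterministic points at each scale.
2. Lemma C.2 controls these points over all scales and epochs, using (IT).
3. A contraction then gives both the rate of the centres and the expansion.

### C.1. Establishment of asymptotic normality

Fix $0<\epsilon\le1/12$ and put $\Lambda=2\|H^{-1}\|$. Constants in the proofs of the next two lemmas may depend on $\epsilon$. The deterministic sets
$$\Gamma_j=\{a\in2^{-j}\mathbb Z^d:\ |a-\theta^*|\le(\epsilon^{-1}+\sqrt d)2^{-j}\},\qquad j\ge0,$$
have bounded cardinality and lie in one compact set.

Call a level $j$ *admissible in epoch $k$* if $j_k\le j\le J_k$ and $2^{-j}\ge\epsilon\bar r_k$. For $n$ in epoch $k$, with $N=N_k$, define
$$X_{j,n}=\sum_{a\in\Gamma_j}\big(2|D_n(a)|+|D_N(a)|\big)+\frac{|\zeta_n(a_j)|}{N}\mathbf 1\{\Delta_k\le5\cdot2^{-j_k}\},$$
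$$w_n=\max_{j\text{ admissible}}(\Lambda X_{j,n}-\epsilon2^{-j})_+,\qquad Y_n^*=(n-N)\theta^*-H^{-1}(S_n-S_N).$$
An empty maximum is zero.

**Lemma C.1.** *Almost surely, for all large $n$,*
$$|Y_n-Y_n^*|\le3\epsilon\big(N\Delta_k+N\bar r_k+|S_n-S_N|\big)+3Nw_n.$$

**Proof.** Put $Y^\circ=(n-N)\theta^*-A_n(S_n-S_N)$ and $E_j=|Y_{j,n}-Y^\circ|/N$. By Lemma B.2, eventually $\|A_n\|\le\Lambda$ and $|Y^\circ-Y_n^*|\le\epsilon|S_n-S_N|$. It remains to bound $E_{\hat\jmath}$.

Let $j^\circ$ be the largest $j\in[j_k,J_k]$ with $2^{-j}\ge\epsilon\max(\Delta_k,\bar r_k)$. It exists for large $k$, because $\Delta_k\le5\cdot2^{-j_k}$ and $\bar r_k=o(2^{-j_k})$. Every $j\in[j_k,j^\circ]$ is admissible and has $a_j\in\Gamma_j$.

For any query point $a$ we have the identity
$$G_n(a)=(n-N)h(a)+(S_n-S_N)+nD_n(a)-ND_N(a)+\zeta_n(a).$$
The anchors tend to $\theta^*$ uniformly in $j$, so $|a_j-\theta^*-A_nh(a_j)|\le o(1)|a_j-\theta^*|$ uniformly in $j$. For large $n$ it follows that
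$$E_j\le\epsilon2^{-j}+\Lambda X_{j,n}\le2\epsilon2^{-j}+w_n\qquad(j_k\le j\le j^\circ).\tag{C.1}$$

There are three cases.

- If $\hat\jmath<j^\circ$, the test at level $\hat\jmath+1$ fails. By (C.1),
$$2^{-\hat\jmath-1}<E_{\hat\jmath}+E_{\hat\jmath+1}\le\tfrac14 2^{-\hat\jmath}+2w_n.$$
Hence $2^{-\hat\jmath}<8w_n$ and $E_{\hat\jmath}\le3w_n$.
- If $\hat\jmath\ge j^\circ$ and $j^\circ<J_k$, then $2^{-j^\circ}<2\epsilon\max(\Delta_k,\bar r_k)$. By (A.2) and (C.1),
$$E_{\hat\jmath}\le(1+2\epsilon)2^{-j^\circ}+w_n\le3\epsilon(\Delta_k+\bar r_k)+w_n.$$
- If $\hat\jmath=j^\circ=J_k$, then $2^{-J_k}\le N^{-1/2}\le\bar r_k$. So $E_{\hat\jmath}\le2\epsilon\bar r_k+w_n$. ∎

For $n$ in epoch $k$ and $l\le k$, write $n_l=\min(n,N_{l+1})$.

**Lemma C.2.** *$W_n(\epsilon):=\sum_{l\le k}N_lw_{n_l}=o_P(nr_n)$.*

**Proof.** There is a deterministic sequence $\delta_l\downarrow0$ for which the next two bounds hold. By (S), for $a\in\Gamma_j$ and $N_l\le m\le N_{l+1}$,
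$$\mathbb E|D_m(a)|\le C\delta_l\,(\bar r_l+2^{-j})\,\psi(1+2^{-j}/\bar r_l).\tag{C.2}$$
On $\{\Delta_l\le5\cdot2^{-j_l}\}$, all anchors of epoch $l$ lie within $(5+\sqrt d)2^{-j_l}$ of $\theta^*$. Also $p(a_j)\ge c2^jN_l^{-1/2}$. Thus Lemma A.3 and (L2) give, for $m$ in epoch $l$,
$$N_l^{-1}\mathbb E\big[|\zeta_m(a_j)|\mathbf 1\{\Delta_l\le5\cdot2^{-j_l}\}\big]\le C\delta_lN_l^{-1/4}2^{-j/2}.\tag{C.3}$$
Since $N_l^{-1/2}\le\bar r_l$, these bounds imply $\mathbb EX_{j,n_l}\le C\delta_l2^{-j}$ whenever $j$ is admissible in epoch $l$.

Call such a pair $(j,l)$ *light* if $2^{-j}\le\bar r_k2^{3(k-l)/4}$, and *heavy* otherwise. The light pairs satisfy
$$\sum_{(j,l)\text{ light}}N_l\,\mathbb EX_{j,n_l}\le CN_k\bar r_k\sum_{l\le k}\delta_l2^{-(k-l)/4}=o(nr_n).$$
It therefore suffices to show that, with probability tending to one, no heavy pair has $\Lambda X_{j,n_l}>\epsilon2^{-j}$.

Fix $j\ge0$ with $u:=2^{-j}/\bar r_k>1$, as only such levels occur in heavy pairs. Let $l_j$ be the least integer $l$ with $2^{3(k-l)/4}<u$. Every heavy pair $(j,l)$ has $l_j\le l\le k$. Since $u\le2^{k/2}$, we have $l_j>k/3$. By (A.1),
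$$2^{-j}/\bar r_{l_j}\ge cu\,2^{-3(k-l_j)/5}\ge cu^{1/5}.\tag{C.4}$$

If $\Lambda X_{j,n_l}>\epsilon2^{-j}$, one of the boundedly many summands of $X_{j,n_l}$ exceeds $c2^{-j}$. Put $\delta=\delta_{\lceil k/3\rceil}$. We bound each kind of summand for all $l\ge l_j$ together.

- *The terms $D_{N_l}(a)$.* Each $N_l$ is a multiple of $N_{l_j}$. Lemma A.2, (C.2) and (C.4) bound the probability by $C\delta\psi(u^{1/5})$.
- *The terms $D_n(a)$.* Markov's inequality and (C.2) give $C\delta\psi(1+u)\le C\delta\psi(u^{1/5})$.
- *The sampling terms.* By (C.3), (C.4) and a union bound, the probability is at most
$$C\delta2^{j/2}\sum_{l\ge l_j}N_l^{-1/4}\le C\delta(2^j\bar r_{l_j})^{1/2}\le C\delta u^{-1/10}\le C\delta\psi(u^{1/5}).$$

As $j$ varies, $u$ runs through a geometric sequence of ratio 2 in $(1,\infty)$. The total probability is at most $C\delta_{\lceil k/3\rceil}\sum_{i\ge0}\psi(2^{i/5})$, which tends to zero by (IT). ∎

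**Proof of Theorem 3.** Put
$$F_n=\sum_{l\le k}\big(N_l\bar r_l+|S_{n_l}-S_{N_l}|\big),\qquad P_n=\sum_{l\le k}N_l\Delta_l.$$
By (S) and (A.1), $\mathbb EF_n=O(nr_n)$.

For large $l$, Lemma B.2 gives $N_{l+1}\Delta_{l+1}=2|Y_{N_{l+1}}-N_l\theta^*|$. Lemma C.1 with $\epsilon=1/12$ then yields
$$N_{l+1}\Delta_{l+1}\le\tfrac12N_l\Delta_l+C\big(N_l\bar r_l+|S_{N_{l+1}}-S_{N_l}|+N_lw_{N_{l+1}}\big).$$
Sum this over $l<k$ and apply Lemma C.2:
$$P_n\le O(1)+C\big(F_n+W_n(1/12)\big)=O_P(nr_n).$$
Here $O(1)$ is an almost surely finite variable, not depending on $n$, that accounts for the early epochs.

The quantities $Y^*_{n_l}$ sum to $(n-2)\theta^*-H^{-1}(S_n-S_2)$. For any fixed $\epsilon\le1/12$, Lemma C.1 therefore gives
$$|n(\hat\theta_n-\theta^*)+H^{-1}S_n|\le O(1)+3\epsilon(P_n+F_n)+3W_n(\epsilon).$$
The sequence $(P_n+F_n)/(nr_n)$ is tight and does not depend on $\epsilon$. The other two terms are $o_P(nr_n)$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ proves (1). The equivalence of the two limit theorems follows from Slutsky's lemma. ∎

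### C.2. Resampling normality

**Proof of Theorem 4.** Pass to a subsequence on which $n/N_\kappa\to s\in[1,2]$. Stationarity and $\mathbb E|S_m|=O(\sqrt m)$ give $S_n-S_{\lfloor sN_\kappa\rfloor}=o_P(\sqrt n)$.

Let $\mathbb W$ be a Brownian motion with covariance $\Sigma$. By (1), the vectors $\sqrt{N_\kappa}(\hat\theta_m-\theta^*)$ for $m=n,N_\kappa,\dots,N_{\kappa-B}$ converge jointly to $\mathbb W(u)/u$ for $u=s,1,\dots,2^{-B}$. The process $\mathbb W(u)/u$ is a Brownian motion in the time $1/u$. Hence $\sqrt n(\hat\theta_n-\theta^*),Z_\kappa,\dots,Z_{\kappa-B+1}$ converge to independent $\mathcal N(0,\Sigma)$ vectors. This limit does not depend on $s$, which proves the $t_B$ statement.

Now let $F$ be bounded and continuous. Consider the average of $F(Z_l)$ over $B$ consecutive indices tending to infinity. By the joint convergence, its $L^1$ distance from $\int F\,d\mathcal N(0,\Sigma)$ has limit superior at most $\|F\|_\infty/\sqrt B$. Split $3,\dots,\kappa$ into runs of length $B$, let $\kappa\to\infty$, and then let $B\to\infty$. ∎

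### C.3. Mixing streams

We use three published facts. Let $X$ be a real square-integrable function of one observation, and let $\sigma_n^2$ be the variance of $\sum_{t\le n}X(\omega_t)$.

- If $\sum_i\rho(2^i)<\infty$ [19], or $\sum_t\int_0^{\alpha(t)}Q_X^2<\infty$ [20], then $\sigma_n^2/n\to\sigma^2\ge0$. The centred sum divided by $\sqrt n$ converges to $\mathcal N(0,\sigma^2)$.
- If $\rho(t)\to0$, $X\in L^p$ with $p>2$, and $\sigma_n\to\infty$, then $\sigma_n^2/n$ is slowly varying. The centred sum divided by $\sigma_n$ converges to $\mathcal N(0,1)$ [19].
- $|\operatorname{Cov}(X(\omega_1),X(\omega_{1+t}))|\le4\int_0^{\alpha(t)}Q_X^2$ [21].

**Proof of Corollary 6.** Suppose first that, for some locally bounded function $\eta$ with $\eta(0+)=0$,
$$\mathbb E|D_n(\theta)|\le r_n\,\eta(|\theta-\theta^*|).\tag{C.5}$$
Then $\eta(x)/\sqrt{1+x/r_n}\to0$ uniformly over bounded $x>0$. So the condition on $D_n$ in (S) holds with $\Phi(u)=\sqrt u$, which satisfies (IT).

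Let $v(n)$ be the supremum of $\sigma_n$ over all $X$ of unit variance. If $v(n)=O(nr_n)$, then $\mathbb E|S_n|=O(nr_n)$ and (C.5) holds with $\eta(x)=C\|M_x\|_2$. Part (iv) follows, because there $v(n)^2\le Cn(1+\sum_{t<n}t^{-\beta})$.

For (i) we use a standard blocking bound. Shifting the second half of a sum of length $2n$ by $q$ steps gives
$$v(2n)\le\sqrt{2(1+\rho(q))}\,v(n)+2q.$$
Iterate this with $n=2^i$ and $q=2^{\lfloor i/3\rfloor}$, and then expand a general $n$ in binary. The result is
$$v(n)\le C\sqrt n\exp\Big(\tfrac32\sum_{0\le i\le\log_2n}\rho(2^i)\Big).\tag{C.6}$$
Thus (S) holds with $r_n=n^{-1/2}$.

For (ii), the covariance inequality gives (C.5) with $r_n=n^{-1/2}$ and
$$\eta(x)^2=d\Big(\mathbb EM_x^2+8\sum_t\int_0^{\alpha(t)}Q_{M_x}^2\Big).$$
This tends to zero as $x\downarrow0$ by dominated convergence. The same inequality gives $\mathbb E|S_n|=O(\sqrt n)$.

In both cases, the first fact and the Cramér–Wold device give the limit of $S_n/\sqrt n$. To get finite-dimensional Brownian convergence, delete $\lfloor\sqrt n\rfloor$ observations between successive increments. The deleted sums are $o_P(\sqrt n)$, and the remaining increments are asymptotically independent by strong mixing.

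For (iii), take $r_n=n^{-1}\max(n,\operatorname{tr}V_n)^{1/2}$. This is a rate by the second fact, and $\mathbb E|S_n|\le nr_n$. We may assume $\gamma\le1/2$. With $x=|\theta-\theta^*|$, (C.6) gives $\mathbb E|D_n(\theta)|\le n^{-1/2+o(1)}x^\gamma$ on compact sets, whereas
$$r_n\sqrt{1+x/r_n}\ge r_n^{1-\gamma}x^\gamma\ge n^{-1/2+\gamma/2}x^\gamma.$$
So (S) holds with $\Phi(u)=\sqrt u$.

Along any subsequence on which $V_n/\operatorname{tr}V_n$ converges, its limit is positive definite. The second fact and Cramér–Wold then give $V_n^{-1/2}S_n\Rightarrow\mathcal N(0,I)$. Finally, $nr_n\|V_n^{-1/2}\|$ is bounded, so (1) completes the proof. ∎

## Appendix D. Lower bounds

A *refresh chain with parameter $T$* is a stationary chain that is redrawn from its marginal law with probability $1/T$ at each step, and otherwise stays put. Any function of it has autocorrelations $(1-1/T)^t$. The chain is constant over $T$ consecutive times with probability at least $1/e$, whatever its initial value. A countable family of independent refresh chains is jointly mixing in the ergodic-theoretic sense, hence ergodic.

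### D.1. Proof of Theorem 5

The stream will reveal the digits of $\theta^*$, except that each digit is occasionally erased for a long time. Extend $\Phi$ by $\Phi(v)=v$ on $(0,1)$, which preserves both monotonicity properties. Since (IT) fails, $\sum_i\psi(16^i)=\infty$.

**The streams.** Partition the positive integers into consecutive finite intervals $I_1,I_2,\dots$. Put $L_m=m+\max I_m$ and $T_m=16^{L_m}$. For $j\in I_m$ put
$$u_j=4^{L_m-j},\qquad p_j=\frac{\psi(u_j^2)}{12m}.$$
Choose each interval long enough that
$$\sum_{j\in I_m}p_j=\frac1{12m}\sum_{i=m}^{m+|I_m|-1}\psi(16^i)\ge m.$$
Let $(E_{j,t})_t$, $j\ge1$, be independent Bernoulli($p_j$) refresh chains, with parameter $T_m$ for $j\in I_m$.

For $\sigma\in\{0,1\}^{\mathbb N}$ let $\theta^*=\sum_j\sigma_j4^{-j}$. The observation $\omega_t$ consists of $\sigma$ with digit $j$ erased whenever $E_{j,t}=1$, together with an independent $\xi_t\sim\mathcal N(0,1)$.

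**The loss.** Let $\mathcal C$ be the set of numbers $\sum_j\sigma'_j4^{-j}$, with $\sigma'\in\{0,1\}^{\mathbb N}$, that agree with the visible digits. It is compact, has Lebesgue measure zero, and contains $\theta^*$. Two such numbers that first differ at digit $j$ are at distance between $\frac234^{-j}$ and $\frac434^{-j}$.

Let $l,r\in[0,\infty]$ be the distances from $\theta$ to the nearest points of $\mathcal C$ on its left and right. Define
$$g_0(\theta;\omega)=\begin{cases}l,&r\ge2l,\\-r,&l\ge2r,\\r-l,&\text{otherwise},\end{cases}\qquad g=g_0+\xi,\qquad L(\theta;\omega)=\int_0^\theta g(y;\omega)\,dy.$$
The function $g_0$ is 2-Lipschitz, and $|g_0|\le\operatorname{dist}(\theta,\mathcal C)$. Its derivative is $-2$ on the middle thirds of the bounded gaps of $\mathcal C$, and $1$ almost everywhere else. In particular, (L2) holds and $S_n=\sum_{t\le n}\xi_t$.

**The risk.** Write $x=|\theta-\theta^*|$. If $\theta$ lies in a middle third, the end of that gap farther from $\theta^*$ is at distance between $x$ and $3x$ from $\theta^*$. Hence some digit $j$ with $4^{-j}\in[\frac34x,\frac92x]$ is erased. There are at most two such $j$. This event therefore has probability at most $1/6$, tending to zero as $x\to0$.

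It follows that $h'\in[\frac12,1]$ almost everywhere, $h(\theta^*)=0$, and $h$ has derivative $1$ at $\theta^*$. So $\ell$ is smooth and strongly convex, and (L1) holds.

**The effect of one digit.** Erasing digit $j$ adds to $\mathcal C$ a translate of itself by $4^{-j}$ or $-4^{-j}$. If $\operatorname{dist}(\theta,\mathcal C)\le4^{-j}$, then $|g_0(\theta)|\le4^{-j}$ before and after. Otherwise $l$ and $r$ each change by at most $4^{-j}$. In both cases $g_0(\theta)$ changes by at most $2\cdot4^{-j}$.

If $4^{-j}>\frac92x$, the new points are farther than $3x$ from $\theta^*$, hence farther than $2x$ from $\theta$. Since $\min(l,r)\le x$, the value $g_0(\theta)$ then does not change.

**Verification of (S).** Revealing the erasure indicators one at a time gives the martingale expansion
$$g_0(\theta;\omega_t)-h(\theta)=\sum_j(E_{j,t}-p_j)\,c_j(E_{1,t},\dots,E_{j-1,t}),\qquad|c_j|\le2\cdot4^{-j}\,\mathbf 1\{4^{-j}\le\tfrac92x\}.$$
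The time average of the left side is $D_n(\theta)$. Let $\tau_j$ be $\sqrt n$ times the $L^1$ norm of the time average of the $j$th term, and put $v_j=4^{-j}\sqrt n$.

For $j\in I_m$, that term has $L^1$ norm at most $2p_j\|c_j\|_\infty$. By independence of the chains, its autocovariances are bounded by $p_j\|c_j\|_\infty^2(1-1/T_m)^t$. Since $4^{-j}\sqrt{T_m}=u_j$,
$$\tau_j\le4\min\{p_jv_j,\ \sqrt{p_j}\,u_j\}.$$
If $v_j\le u_j^2$, then $p_jv_j\le\Phi(v_j)/(12m)$. Otherwise $\sqrt{p_j}\,u_j=\sqrt{\Phi(u_j^2)/(12m)}\le\Phi(v_j)/\sqrt{12m}$. In both cases $\tau_j\le2m^{-1/2}\Phi(v_j)$.

Fix $m_0$. Since $\Phi(v/4)\le\Phi(v)/2$, the digits in the intervals $I_m$ with $m\ge m_0$ contribute at most $Cm_0^{-1/2}\Phi(1+x\sqrt n)$ to $\sqrt n\,\mathbb E|D_n(\theta)|$.

The finitely many other digits contribute a bounded amount. They contribute only when $x$ exceeds a positive constant depending on $m_0$, and there $\Phi(1+x\sqrt n)\to\infty$ uniformly. Letting $n\to\infty$ and then $m_0\to\infty$ proves (S).

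**No estimator succeeds.** Draw $\sigma$ with independent fair digits, and take $n=T_m$. With probability at least $1-\prod_{j\in I_m}(1-p_j/e)\ge1-e^{-m/e}$, some digit $j\in I_m$ is erased at all times up to $n$. Take the first such $j$.

Condition on the erasures, the noise, the estimator's randomness and all other digits. The estimate is then fixed, while $\theta^*$ takes two equally likely values at distance $4^{-j}\ge4^mn^{-1/2}$. Therefore
$$\int\mathbb P_\sigma\Big(\sqrt{T_m}\,|\tilde\theta_{T_m}-\theta^*|\ge\tfrac124^m\Big)\,d\sigma\ge\tfrac12\big(1-e^{-m/e}\big).$$
By the reverse Fatou lemma, for some $\sigma$ the integrand has limit superior at least $1/2$. Tightness fails on that stream. ∎

### D.2. Proof of Proposition 7

Choose $\tau>0$ with $d(a-2\tau)>1$. For $m\ge m_0$ put
$$T_m=2^{m^2},\qquad R_m=T_m^{-a},\qquad s_m=T_m^{-2a+2\tau},\qquad c_m=T_m^{-2a+\tau}.$$
Take $m_0$ large enough that the shells $\{R_m\le|\theta|\le4R_m\}$ are disjoint. Let $B$ be a smooth function supported in the unit ball, with $0\le B\le1=B(0)$.

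Let $(\varepsilon_{m,t},z_{m,t})_t$ be independent refresh chains with parameters $T_m$. Under the marginal law, $\varepsilon_m$ is a fair sign and $z_m$ is independently uniform on $\{2R_m\le|z|\le3R_m\}$. With independent $\xi_t\sim\mathcal N(0,I)$, set
$$L(\theta;\omega_t)=\tfrac12|\theta-\xi_t|^2+\sum_m\varepsilon_{m,t}\,c_m\,B\big((\theta-z_{m,t})/s_m\big).$$

The $m$th term is supported in the $m$th shell and has gradient $O(T_m^{-\tau})$. Since also $c_m/R_m\to0$, the loss is $C^1$ and satisfies (L2). The risk is $\frac12|\theta|^2$ plus a constant, so $\theta^*=0$ and $H=I$.

At a fixed $\theta$ in the $m$th shell, the gradient of the $m$th term has second moment at most $CT_m^{-2\tau}(s_m/R_m)^d\le CT_m^{-1-2\tau}$. Summing autocovariances gives $\mathbb E|D_n(\theta)|^2\le CT_m^{-2\tau}/n$. Outside the shells, $D_n=0$. Thus (C.5) holds with $r_n=n^{-1/2}$. Since $S_n=-\sum_{t\le n}\xi_t$, Theorem 3 gives the normal limit.

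Now take $n=T_m$. With probability at least $1/(2e)-o(1)$, the $m$th chain is constant with sign $-1$, and the sample mean $\bar\xi_n$ satisfies $|\bar\xi_n|\le R_m$. Subtract a constant from the empirical risk so that its quadratic part is $\frac12|\theta-\bar\xi_n|^2$.

On this event and for large $m$, the empirical risk at $z_{m,1}$ is at most $8R_m^2-c_m<-c_m/2$. On $\{|\theta|\le R_m\}$ it is at least $-c_{m+1}>-c_m/2$. Every minimizer therefore has norm greater than $R_m=n^{-a}$. ∎
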